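# On Laminar Matroid Parity Polytopes: A Short Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos showed that, when the matroid is *laminar*, the *matroid parity* (MP) polytope is described by bounds, projected rank inequalities and $\{0,\frac12\}$-cuts. Their proof quotes the description of the perfect $b$-matching polytope and then projects its blossom inequalities. We give a short proof that quotes no result from matching theory. It has two steps: (i) the slacks of a feasible solution express a fixed vector as a sum of integer vectors of $\ell_1$-norm at most two; (ii) when all such vectors are allowed as summands, one exchange argument determines the facets. We also recover their corollary that, for any matroid with independent lines, the elementary closure of the projected rank formulation equals its $\{0,\frac12\}$-closure.

## 1 Introduction

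Edmonds' description of the matching polytope [4] is the classical case in which a single round of rounding yields an integer hull. Matroid parity, introduced by Lawler [9], contains matching as a special case, so one may ask for which matroids this property survives. Kaparis, Letchford and Mourtos [8] proved that it survives for laminar matroids. This paper gives a simpler proof of their theorem.

We first fix the setting. Let $M$ be a matroid with ground set $F$ and rank function $r_M$, and let $\mathcal L$ be a partition of $F$ into pairs, called *lines*. As in [8], every line is assumed to be independent, since a dependent line can never be selected. The *MP polytope* $\mathscr P_{M,\mathcal L}$ is the convex hull of the incidence vectors of the sets of lines whose union is independent. These vectors are the integer solutions of the *bounds* $0\le y_\ell\le 1$ and the *projected rank inequalities* [8, 16]

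$$\sum_{\ell\in\mathcal L}|S\cap\ell|\,y_\ell\le r_M(S)\qquad\forall\,S\subseteq F.\tag{1}$$

Theorem 1 of [8] states that, if $M$ is laminar, these inequalities and their $\{0,\frac12\}$-cuts describe $\mathscr P_{M,\mathcal L}$.

The proof in [8] builds a perfect $b$-matching formulation with four kinds of variables and invokes the linear description of the perfect $b$-matching polytope. It then restricts the relevant blossom inequalities by a case analysis, and eliminates the extra variables one kind at a time. The theorem can also be deduced from a result of Appa *et al.* [1] on integral *binet* matrices (see the remark in Section 3). That result rests on the Edmonds–Johnson theorem for bidirected graphs [5], which is in turn derived from the matching polytope theorem by a series of reductions (see [14]). Both routes therefore leave the central step to matching theory.

The proof below includes the central step and assumes only general facts about polyhedra. It needs no auxiliary graph, no splitting or shrinking of nodes, and no selection or projection of blossom inequalities. Instead, (i) a telescoping sum identifies the laminar MP polytope with a face of a polyhedron $\mathscr D_b$ whose definition involves only one integer vector $b$, and (ii) the facets of $\mathscr D_b$ are found directly. The second step is easy because $\mathscr D_b$ has a variable for *every* integer vector of $\ell_1$-norm one or two, so that summands can always be split into signed unit vectors and merged again.

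The contribution is the proof, not the statements, and several of its ingredients are borrowed. The description of $\mathscr D_b$ (Proposition 1) is a case of the Edmonds–Johnson theorem. Studying the solutions on a facet by alternating exchanges is the method of Lovász's proof [10] of Edmonds' theorem. The relation used in Lemma 3 is a signed version of the one in the proof of Gallai's lemma in [11], and transitivity arguments of this kind go back to Tutte (see [15]). The telescoping sum is the usual one for network matrices. It is used for chains by Gijswijt and Pap [7], and for tree augmentation by Fiorini *et al.* [6].

Section 2 collects the definitions. Sections 3 and 4 carry out steps (i) and (ii), respectively. Section 5 derives the consequence for general matroids.

## 2 Background

For a vector $w$ and a set $J$ of its indices, $w(J)$ denotes $\sum_{j\in J}w_j$.

### 2.1 Polyhedra and cuts

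Let $Ay\le d$ be a system with integer data. If $\lambda\ge0$ and $\lambda^TA$ is integral, then $\lambda^TAy\le\lfloor\lambda^Td\rfloor$ holds for all integer solutions. This inequality is a *Chvátal–Gomory (C-G) cut* [3]. It is a *$\{0,\frac12\}$-cut* [2] if every entry of $\lambda$ is $0$ or $\frac12$.

We use the following standard facts (see [13]). The convex hull of the integer points of a rational polyhedron is a polyhedron (Meyer [12]). The facets of a polyhedron are its maximal proper faces. A polyhedron is described by the equations of its affine hull together with one defining inequality for each facet.

### 2.2 Laminar matroids

A family $\mathcal F=\{F_1,\dots,F_k\}$ of distinct non-empty subsets of $F$ is *laminar* if any two members are disjoint or nested. The *parent* of $F_i$ is the smallest member that properly contains it, if there is one.

**Definition 1** *Given a laminar family $\mathcal F$ and positive integer capacities $u_1,\dots,u_k$, the 'laminar matroid' $M[F,\mathcal F,u]$ has as its independent sets those $S\subseteq F$ with $|S\cap F_i|\le u_i$ for all $i$.*

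Giving every singleton capacity one does not change the matroid. We therefore always take $F=\{1,\dots,n\}$, with $F_f=\{f\}$ and $u_f=1$ for each $f\in F$. The MP polytope is then the convex hull of the non-negative integer vectors $y$ that satisfy

$$s_i(y):=u_i-\sum_{\ell\in\mathcal L}|F_i\cap\ell|\,y_\ell\ \ge\ 0\qquad(i=1,\dots,k).\tag{2}$$

For $J\subseteq\{1,\dots,k\}$, put $m_\ell(J)=\sum_{i\in J}|F_i\cap\ell|$. Apply the multiplier $\frac12$ to (2) for $i\in J$, and to $y_\ell\ge0$ whenever $m_\ell(J)$ is odd. This gives the $\{0,\frac12\}$-cuts

$$\sum_{\ell\in\mathcal L}\left\lfloor\frac{m_\ell(J)}2\right\rfloor y_\ell\le\frac{u(J)-1}{2}\qquad\forall\,J:\ u(J)\text{ odd}.\tag{3}$$

### 2.3 Decompositions

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and call the vectors $\pm e_i$ *units*. A *piece* is an integer vector of $\ell_1$-norm one or two. Each piece is, in a unique way, a sum of one or two units, which we call its *ends*. Let $C$ be the set of all pieces.

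**Definition 2** *A 'decomposition' of $b\in\mathbb Z^k$ is a finite multiset of pieces with sum $b$.*

We identify a decomposition with its vector of multiplicities. Thus the decompositions of $b$ are the vectors $x\in\mathbb Z_+^C$ that satisfy

$$\sum_{g\in C}x_g\,g=b.\tag{4}$$

Their convex hull is a polyhedron, denoted by $\mathscr D_b$. It is non-empty, because $b$ is a sum of units.

For $U\subseteq\{1,\dots,k\}$, let $\delta(U)$ be the set of pieces $g$ with $g(U)$ odd. These are the pieces with exactly one end in $\{\pm e_i:i\in U\}$. Summing the coordinates of (4) over $U$ shows that every decomposition satisfies

$$x(\delta(U))\equiv b(U)\pmod 2.\tag{5}$$

Hence the following inequalities are valid for $\mathscr D_b$:

$$x(\delta(U))\ge1\qquad\forall\,U:\ b(U)\text{ odd}.\tag{6}$$

## 3 The MP polytope for laminar matroids

Fix a laminar matroid $M[F,\mathcal F,u]$ and a line set $\mathcal L$. Let $g^i=e_i-e_j$ if $F_j$ is the parent of $F_i$, and let $g^i=e_i$ if $F_i$ has no parent. These $k$ pieces are linearly independent, since ordering the sets by size makes their matrix triangular with unit diagonal. Define

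$$b=\sum_{i=1}^k u_i\,g^i\qquad\text{and}\qquad g^\ell=\sum_{i=1}^k|F_i\cap\ell|\,g^i\quad(\ell\in\mathcal L).\tag{7}$$

The members of $\mathcal F$ that contain an element $f$ are $F_f$, its parent, the parent of its parent, and so on. The sum of the corresponding vectors $g^i$ telescopes to $e_f$. Hence $g^\ell=e_f+e_{f'}$ for $\ell=\{f,f'\}$. In particular, the vectors $g^i$ and $g^\ell$ are pairwise distinct pieces.

For $y\in\mathbb R^{\mathcal L}$, let $x^y\in\mathbb R^C$ take the value $y_\ell$ on $g^\ell$, the value $s_i(y)$ on $g^i$, and the value zero on all other pieces.

**Lemma 1** *With $b$ as in (7), the following hold.*

1. *The solutions of (4) that vanish outside the pieces $g^i$ and $g^\ell$ are exactly the vectors $x^y$.*
2. *If $y$ satisfies (3), then $x^y$ satisfies (6).*

**Proof.**

1. Let $x$ vanish outside these pieces, and put $y_\ell=x_{g^\ell}$. By (7), equation (4) reads $\sum_i\big(x_{g^i}-s_i(y)\big)g^i=0$. By linear independence, this holds if and only if $x=x^y$.

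2. Let $b(U)$ be odd, and put $J=\{i:g^i\in\delta(U)\}$. Summing the coordinates of (7) over $U$ gives $b(U)\equiv u(J)$ and $g^\ell(U)\equiv m_\ell(J)$ modulo 2. So $u(J)$ is odd, and (3) gives

$$x^y(\delta(U))=\sum_{i\in J}s_i(y)+\sum_{\ell:\ m_\ell(J)\text{ odd}}y_\ell=u(J)-2\sum_{\ell\in\mathcal L}\left\lfloor\frac{m_\ell(J)}2\right\rfloor y_\ell\ \ge\ 1.\qquad\square$$

**Example 1** Let the lines be $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. Besides the singletons, take $F_7=\{1,3\}$ with $u_7=1$, and $F_8=\{1,3,5,6\}$ with $u_8=2$. Then $b=(1,1,1,1,1,1,-1,-1)$. The set $U=\{5,6,8\}$ has $b(U)=1$ and gives $J=\{7,8\}$. Inequality (6) becomes $s_7(y)+s_8(y)\ge1$, that is, $y_{12}+y_{34}+y_{56}\le1$. This cuts off the solution $(1,0,\frac12)$ of (2).

**Remark.** Since the $g^i$ and $g^\ell$ are pieces, (7) shows that the matrix $(|F_i\cap\ell|)$ is binet. This is the link with [1] mentioned in the introduction. We do not use it.

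## 4 Facet-defining inequalities

In the next two lemmas and in Proposition 1, $b$ is an arbitrary integer vector, and all decompositions are decompositions of $b$. Different copies of a piece are treated as different objects.

**Lemma 2** *Let $X$ and $X'$ be decompositions, and let $t$ be a unit in $X'$. One can move pieces between $X$ and $X'$ so that both are again decompositions, while $X$ gains $t$ and loses at most one unit.*

**Proof.** No piece will be moved twice. First move $t$ to $X$. The two sums are now $b+h$ and $b-h$, respectively, for the unit $h=t$.

Whenever the sums have this form for a unit $h$, the sum of the unmoved pieces of $X$ minus the sum of the unmoved pieces of $X'$ equals $h$. Hence an unmoved piece of $X$ has the end $h$, or an unmoved piece of $X'$ has the end $-h$. Move such a piece to the other side. If it has two ends, the sums have the same form as before, for some unit, and we repeat the step. If it is a unit, both sums are $b$, and we stop.

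There are finitely many pieces, so the process stops. Only the first and the last piece moved are units. □

**Lemma 3** *Give each piece $g$ a real cost $c(g)$, and call a decomposition 'optimal' if its total cost is minimum. Suppose that every piece occurs in an optimal decomposition, and that not all decompositions are optimal. Then there is a set $U$, with $b(U)$ odd, such that $x(\delta(U))=1$ for every optimal decomposition $x$.*

**Proof.** For units $p$ and $q$, write $p\sim q$ if no optimal decomposition contains both $p$ and $q$ as pieces. When $p=q$, this means that none contains two copies of $p$. Put $c(0)=0$. We claim that

$$p\not\sim q\quad\Longrightarrow\quad c(p+q)=c(p)+c(q).\tag{8}$$

Indeed, merging $p$ and $q$ in an optimal decomposition that contains both gives "$\ge$". Splitting $p+q$ in an optimal decomposition that contains it gives "$\le$". (If $q=-p$, merging means deleting the pair, and splitting means adding the pair to any optimal decomposition.)

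*The relation is non-empty.* Otherwise, by (8), $c$ would be the restriction of a linear function on $\mathbb R^k$, and all decompositions would have the same cost.

*The relation is transitive.* Suppose that $p\sim t$ and $t\sim q$, but that some optimal $X$ contains $p$ and $q$. Apply Lemma 2 to $X$ and an optimal $X'$ that contains $t$. The sum of the two costs is unchanged, so both new decompositions are optimal. The new $X$ contains $t$ in addition to at least one of $p$ and $q$, a contradiction.

As the relation is also symmetric, it has a *class*: a non-empty set $K$ of units such that, for each $p\in K$, we have $p\sim q$ if and only if $q\in K$.

*The class is closed under negation.* If $p\in K$ and $-p\notin K$, then $c(p)+c(-p)=0$ by (8). Adding two copies each of $p$ and $-p$ to an optimal decomposition then contradicts $p\sim p$. Thus $K=\{\pm e_i:i\in U\}$ for some set $U$.

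Now let $x$ be optimal, and split each of its two-ended pieces in $\delta(U)$ into its ends. One end lies in $K$ and the other does not, so by (8) the result is still optimal. It contains $x(\delta(U))$ units from $K$. Any two members of $K$, equal or not, are related, so $x(\delta(U))\le1$.

Finally, some optimal decomposition contains a unit from $K$, and therefore has $x(\delta(U))=1$. By (5), $b(U)$ is odd and $x(\delta(U))=1$ for every optimal $x$. □

**Proposition 1** *For every $b\in\mathbb Z^k$, the polyhedron $\mathscr D_b$ is described by $x\ge0$, (4) and (6).*

**Proof.** The sum of all the pieces is zero. So any integer solution of (4) becomes a decomposition when any sufficiently large integer is added to all of its coordinates. Since the integer solutions of (4) affinely span the real ones, (4) defines the affine hull of $\mathscr D_b$. The same observation shows that none of the listed inequalities is tight on the whole of $\mathscr D_b$.

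Consider a facet, and write it as the set of minimisers of a cost vector $c$. It is the convex hull of the optimal decompositions. Either $x_g=0$ on the facet for some piece $g$ or, by Lemma 3, one of the inequalities (6) is tight on it. As facets are maximal proper faces, the facet is defined by a listed inequality. □

The theorem of Kaparis, Letchford and Mourtos now follows.

**Theorem 1** *Let $M=M[F,\mathcal F,u]$ be a laminar matroid, with the singletons included in $\mathcal F$ as in Section 2.2, and let $\mathcal L$ be a line set. Then $\mathscr P_{M,\mathcal L}$ is described by $y\ge0$, (2) and (3). In particular, the MP polytope of any laminar matroid is described by the bounds, the projected rank inequalities (1), and the $\{0,\frac12\}$-cuts of that system.*

**Proof.** The inequalities are valid. Conversely, let $y\ge0$ satisfy (2) and (3), and take $b$ as in (7). By Lemma 1 and Proposition 1, $x^y$ is a convex combination of decompositions, with positive weights. Each of these decompositions vanishes wherever $x^y$ does. By Lemma 1, each has the form $x^z$, where $z$ is a non-negative integer vector satisfying (2). Reading off the coordinates $g^\ell$ expresses $y$ as a convex combination of these vectors $z$. Hence $y\in\mathscr P_{M,\mathcal L}$.

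For the last statement, replace each $u_i$ by $r_M(F_i)$, which does not change $M$. The inequalities (2) are then among (1), and the inequalities (3) are $\{0,\frac12\}$-cuts of (1) and the bounds. All the remaining inequalities in the statement are valid for $\mathscr P_{M,\mathcal L}$. □

## 5 Elementary closure

Now let $M$ be any matroid. Let $\mathscr P_1$, the *elementary closure*, be the set of points that satisfy the bounds, (1) and all C-G cuts of that system. Define $\mathscr P_{1/2}$ in the same way, using only the $\{0,\frac12\}$-cuts. We recover Corollary 3 of [8] by the standard uncrossing argument, which is also used in [7, 8].

**Corollary 1** *For every matroid $M$ and every partition $\mathcal L$ of its ground set into independent lines, $\mathscr P_1=\mathscr P_{1/2}$.*

**Proof.** Let $\alpha$ be integral, and let $\alpha^Ty\le\beta$ be implied by the bounds and (1). It suffices to show that $\alpha^Ty\le\lfloor\beta\rfloor$ holds on $\mathscr P_{1/2}$.

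The upper bounds are the inequalities (1) for singletons. So, by linear programming duality, there are multipliers $\lambda_S\ge0$, for $\emptyset\ne S\subseteq F$, such that

$$\sum_S\lambda_S|S\cap\ell|\ge\alpha_\ell\quad(\ell\in\mathcal L),\qquad\sum_S\lambda_S\,r_M(S)\le\beta.\tag{9}$$

These vectors $\lambda$ form a compact set, because $r_M(S)\ge1$. Choose one that maximises $\sum_S\lambda_S|S|^2$.

Suppose that its support contains incomparable sets $S$ and $T$. Decrease $\lambda_S$ and $\lambda_T$ by a small $\varepsilon>0$, and increase $\lambda_{S\cup T}$ and $\lambda_{S\cap T}$ by $\varepsilon$, ignoring the latter if $S\cap T=\emptyset$. By submodularity of $r_M$, (9) still holds. The maximised sum grows by $2\varepsilon|S\setminus T||T\setminus S|$, a contradiction. So the support is a chain.

This chain and the singletons, with capacities given by $r_M$, define a laminar matroid $N$. Its inequalities (2) are projected rank inequalities of $M$, so the first statement of Theorem 1 gives $\mathscr P_{1/2}\subseteq\mathscr P_{N,\mathcal L}$. By (9), the integer points of $\mathscr P_{N,\mathcal L}$ satisfy $\alpha^Ty\le\beta$, and hence $\alpha^Ty\le\lfloor\beta\rfloor$. The latter inequality therefore holds on their convex hull, and so on $\mathscr P_{1/2}$. □
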